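# What Stackelberg Leaders Reveal

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study sequential quantity competition among identical firms with constant marginal cost, when demand is an unknown continuous and strictly decreasing function. For regular equilibria, in which all firms respond continuously to capacity already in place, I characterize exactly which combinations of quantities, competitive quantity, and dead-weight loss can occur. With one firm per period, quantities are mixed Poisson probabilities times the competitive quantity. The restrictions on the leaders do not depend on who follows them, and they yield sharp bounds on the competitive quantity. I also find the worst-case loss over regular equilibria for every order of moves. Relative to the highest possible margin times the competitive quantity, it is asymptotically $1/\sqrt{2\pi n}$ when $n$ firms move one by one and $1/n$ when they move together. Two equal groups achieve $2/(en)$, which is asymptotically optimal.

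*JEL*: C72, C73, D43, L13

*Keywords*: sequential games, Stackelberg leadership model, partial identification, dead-weight loss

## 1 Introduction

What do the capacities of the first entrants say about a market whose demand curve is unknown? Can they show that the Stackelberg model is wrong? How much surplus can be lost, and which order of entry keeps the loss small?

Hinnosaar (2019) shows that inference is easy when demand is linear. Each leader then acts as if nobody followed it, a property he calls Stackelberg independence, and the first entrant's quantity reveals the competitive quantity. He also shows that only linear demand has this property at all cost levels. This leaves open what an observer can learn without knowing the functional form.

I answer this question for identical firms with constant marginal cost. Demand may be any continuous and strictly decreasing function, and firms may arrive in groups of any size. The main assumption is that the equilibrium is *regular*: every firm, including a first mover, would respond continuously to a change in the capacity already installed.

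The main result describes exactly which quantities, competitive quantities, and dead-weight losses are jointly possible. Divided by the competitive quantity, the outcomes fill the interior of the convex hull of an explicit curve. With one firm per period, firm $t$ produces the fraction $\Pr(N=t-1)$ of the competitive quantity, where $N$ has a mixed Poisson distribution. The dead-weight loss is the profit that the same formula assigns to one additional firm. The set of possible quantities of the leaders does not depend on their followers, so a set-valued form of Stackelberg independence holds without linearity.

The characterization has three applications. First, it gives every restriction that regular equilibrium places on the period-by-period quantities in a single market. For example, the first three firms entering one at a time must satisfy $x_2^2<2x_1x_3$. If all firms enter one at a time, the weak form of this inequality holds even without regularity.

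Second, it gives the exact set of competitive quantities consistent with the leaders' choices. In general this set is a half-line. If demand is concave and quantities are strategic substitutes of all orders, much more can be learned. Three firms entering one at a time then determine the competitive quantity up to a relative error of $1/99$, whatever sequence of firms follows them, and no estimator has a better guarantee.

Third, it gives the worst-case dead-weight loss of every order of moves. With linear demand, fully sequential entry is the most efficient order. In the worst case over regular equilibria, its loss falls only at rate $n^{-1/2}$, compared with $n^{-1}$ under simultaneous entry. Splitting the firms into two equal groups is asymptotically optimal.

The idea behind these results is to vary the capacity in place before the game starts. A firm can always move the cumulative quantity to the level it would have reached from a different starting point. Because it does not want to, its own quantity must equal the rate at which the cumulative quantity grows as the log margin falls. This gives one linear differential equation per period, and none of the equations involves the demand function. All information about demand is carried by a single probability distribution, which can be chosen almost freely.

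Explicit solutions of long Stackelberg games have mostly relied on functional forms, as in Boyer and Moreaux (1986) and Anderson and Engers (1992). Robson (1990) proves existence and a competitive limit with free entry. Badev, Pavlov, and Zlatanov (2026) derive convergence rates for linear demand. The closest work is Hinnosaar (2018), who solves the game for a given non-linear demand function under conditions that imply regularity. I use his inverted best responses, but ask which outcomes arise from *some* demand function. For the Cournot model, questions of this kind are studied by Anderson and Renault (2003), Carvajal, Deb, Fenske, and Quah (2013), and Condorelli and Szentes (2022).

Several tools come from elsewhere. Fabinger and Weyl (2018) use mixtures of power functions to simplify the passage from average to marginal revenue. Moment bounds for Poisson mixtures are familiar from the estimation of unseen species (Harris, 1959; Mao and Lindsay, 2007). Papadatos (2019) links expected record values, which have the same form as the cumulative quantities here, to the Stieltjes moment problem. The comparison of orders of moves needs a sharp inequality for sums of exponential random variables with a fixed mean. I prove it by perturbing the weights, in the manner of Székely and Bakirov (2003). Chasapis, Singh, and Tkocz (2022) give related bounds for a fixed variance.

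Section 2 presents the model and the characterization. Section 3 studies inference, and section 4 compares orders of moves. Section 5 examines the role of regularity, and section 6 concludes. Appendix A contains the proofs.

## 2 The Model

There are $n$ firms with constant marginal cost $c>0$. Inverse demand $P$ is continuous on $[0,\infty)$. It is strictly decreasing up to the competitive quantity $\overline X_c>0$, where $P(\overline X_c)=c$, and it stays below $c$ afterwards. Let $\bar u=P(0)-c$ be the highest possible margin. The quantity demanded at margin $u\in[0,\bar u]$ is $D(u)=P^{-1}(c+u)$.

Firms arrive according to a sequence $\boldsymbol n=(n_1,\dots,n_T)$ of positive integers with sum $n$. The $n_t$ firms of period $t$ observe the cumulative quantity $X_{t-1}$ and simultaneously choose non-negative quantities. The game starts from $X_0=0$, and each firm earns its quantity times the final margin $P(X_T)-c$. An *equilibrium* is a profile of pure strategies, each a function of the observed cumulative quantity, that is optimal after every cumulative quantity.

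**Definition 1 (Regularity).** Extend the game by letting it start from any installed capacity $X_0=Y\ge0$. An equilibrium is *regular* if it extends to an equilibrium of this game in which all strategies are continuous on $[0,\overline X_c)$.

Regularity does not require differentiable demand. With one firm per period, it follows from the maximum theorem whenever best responses in the extended game are unique. It also holds for the equilibria characterized in Hinnosaar (2018), on which the non-linear analysis in Hinnosaar (2019) is based.

In an equilibrium, let $x_t=(X_t-X_{t-1})/n_t$ be the quantity per firm in period $t$, and let $m=P(X_T)-c$ be the margin. Both are positive (lemma 1 in the appendix). The dead-weight loss is
$$L=\int_{X_T}^{\overline X_c}[P(X)-c]\,dX .$$
I treat the loss as the profit of a fictitious last firm by setting $n_{T+1}=1$ and $x_{T+1}=L/m$.

### 2.1 Example

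Take one leader and one follower. Let $H(Y)$ be the final margin when the leader produces $Y$. By the envelope theorem, the follower's profit falls in $Y$ at rate $H(Y)$, and it vanishes at $\overline X_c$. The leader's optimality gives $YH(Y)\le mx_1$. Therefore
$$mx_2=\int_{x_1}^{\overline X_c}H(Y)\,dY\le mx_1\log\frac{\overline X_c}{x_1},
\qquad\text{that is,}\qquad \overline X_c\ge x_1e^{x_2/x_1}.$$
The demand function has dropped out. The next result extends this calculation to every arrival sequence and shows that it loses no information.

### 2.2 Equilibria

Let $E_1,E_2,\dots$ be independent exponential random variables with mean one. Let $\kappa_t$ be the density, continuous on $[0,\infty)$, of
$$G_t=n_1E_1+\dots+n_tE_t .$$
For $k\le T+1$, define
$$K_k=\operatorname{int}\operatorname{conv}\{(\kappa_1(s),\dots,\kappa_k(s)):s\ge0\}\subset\mathbb R^k .$$
In a regular equilibrium, let $m(Y)$ be the final margin when the game starts from $Y<\overline X_c$, and let $S(Y)=\log[m/m(Y)]$.

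**Theorem 1 (Characterization).** *Fix any sequence $\boldsymbol n$ and any $k\le T+1$.*

*(i) In every regular equilibrium, $S\ge0$ and*
$$x_t=\int_0^{\overline X_c}\kappa_t(S(Y))\,dY,\qquad t=1,\dots,T+1. \tag{1}$$
*Moreover, $(x_1,\dots,x_k)/\overline X_c\in K_k$.*

*(ii) Conversely, take any $z\in K_k$ and any positive $c$, $m$, $\overline X_c$, and $\eta$. There is a demand function with competitive quantity $\overline X_c$ whose equilibrium is unique and regular, has margin $m$, and satisfies $(x_1,\dots,x_k)=\overline X_c\,z$. It can be chosen infinitely differentiable with $P'<0$ on $[0,\overline X_c]$, and with $\bar u<(1+\eta)m$.*

To see why (1) holds, write the cumulative quantity after period $t$ as a function $\phi_t(s)$ of $s=S(Y)$. Raising $s$ by $ds$ gives a period-$t$ firm $\phi_t'\,ds$ more units and lowers its margin by the fraction $ds$. Its quantity must therefore be $\phi_t'$, so
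$$\phi_{t-1}=\phi_t-n_t\phi_t'.$$
The only bounded solution is $\phi_t(s)=\mathbb E\,\phi_{t-1}(s+n_tE_t)$, and iterating it gives (1). For the converse, I choose the distribution of $S$ and use the same averaging to construct demand.

### 2.3 Properties

Think of $Y$ as uniformly distributed on $[0,\overline X_c)$. With one firm per period, (1) becomes
$$\frac{x_t}{\overline X_c}=\mathbb E\left[\frac{e^{-S}S^{t-1}}{(t-1)!}\right],$$
which is a mixed Poisson probability. With linear demand, $m(Y)$ is proportional to $\overline X_c-Y$, so $S$ is exponential. Then (1) gives $x_t=\overline X_c/\prod_{r\le t}(1+n_r)$, the formula of the standard model.

The set $K_k$ depends only on $n_1,\dots,n_k$. An observer who has seen the first $k$ periods therefore learns nothing more about $\overline X_c$ from the sequence of followers, the final price, or the marginal cost.

For $t\le T$, the proof of part (i) uses only that $P-c$ is continuous and has the sign of $\overline X_c-X$. It therefore also covers uncertain entry after period $k$. Suppose that the firms in the first $k$ periods know $n_1,\dots,n_k$, play continuous strategies, and share an expected margin $H(X_k)$ with these two properties. Then their quantities still lie in $\overline X_cK_k$.

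## 3 Inference from Quantities

### 3.1 The Competitive Quantity

Suppose that the first $k\le T$ firms enter one at a time. Define
$$\mu_j=j!\,x_{j+1},\qquad j=0,\dots,k-1 .$$
By theorem 1, these are moments of a measure on $[0,\infty)$. Let $(s_i,\lambda_i)$ be the nodes and weights of its Gaussian quadrature rule. This rule has $\lfloor k/2\rfloor$ positive nodes, and an additional node at zero if $k$ is odd. Its weights are positive, and it is determined by $\sum_i\lambda_is_i^j=\mu_j$ for $j<k$ (Gautschi, 2004).

**Proposition 1 (Testable Implications and Identification).** *Let $n_1=\dots=n_k=1$, and fix any sequence of followers.*

*(i) The quantities $x_1,\dots,x_k$ arise in a regular equilibrium for some demand function if and only if the matrices*
$$(\mu_{i+j})_{0\le i,j\le (k-1)/2}\qquad\text{and}\qquad(\mu_{i+j+1})_{0\le i,j\le (k-2)/2}$$
*are positive definite.*

*(ii) In that case, the competitive quantities consistent with a regular equilibrium are exactly those in $(\underline X_k,\infty)$, where $\underline X_k=\sum_i\lambda_ie^{s_i}$.*

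Any two positive quantities are thus possible. The third must satisfy $x_2^2<2x_1x_3$, and the fourth must satisfy $2x_3^2<3x_2x_4$. For instance, quantities in the ratio $4:3:1$ are ruled out. The first three bounds are
$$\underline X_1=x_1,\qquad \underline X_2=x_1e^{x_2/x_1},\qquad \underline X_3=x_1+\frac{x_2^2}{2x_3}\left(e^{2x_3/x_2}-1\right).$$
If the observed quantities are $1/2$, $1/4$, and $1/8$, the linear model implies $\overline X_c=1$. Without linearity, the observer can still conclude that $\overline X_c>(1+e)/4\approx0.93$.

### 3.2 The Dead-Weight Loss

Because the loss is the next term of the same sequence, it is restricted in the same way.

**Proposition 2 (Welfare Bounds).** *Consider regular equilibria.*

*(i) Suppose that there is one firm in every period and that $x_1,\dots,x_T$ pass the test in proposition 1. Let $(s_i,\lambda_i)$ be the quadrature rule for $k=T$. The values of $L/m$ consistent with these quantities are exactly those above $\sum_i\lambda_is_i^T/T!$.*

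*(ii) Suppose that $\bar n=\max_tn_t\ge2$. Then*
$$L<\frac{\bar n}{\bar n-1}\,mx_T,$$
*and the constant cannot be lowered for any such sequence.*

So in a regular equilibrium where any two firms enter together, the loss is less than twice the profit per firm in the last period.

### 3.3 Higher-Order Strategic Substitutes

An upper bound on $\overline X_c$ requires a restriction on the shape of demand. Hinnosaar (2018, 2019) measures strategic substitutability of successive orders by the functions
$$g_1=-\frac{P-c}{P'},\qquad g_{j+1}=-g_j'\,g_1 .$$
Let $\mathcal S$ be the class of demand functions that are concave on $[0,\overline X_c]$, infinitely differentiable on $(0,\overline X_c)$, and satisfy $g_j\ge0$ there for all $j$. It contains every finite sum $D(u)=\overline X_c-\sum_jb_ju^{\alpha_j}$ with $b_j>0$ and $\alpha_j\ge1$.

Let $C_k$ be the Chebyshev polynomial of degree $k$, so that $C_k(\cos\theta)=\cos k\theta$.

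**Proposition 3 (Optimal Early Estimate).** *For demand in $\mathcal S$, every sequence $\boldsymbol n$ has a unique equilibrium, and it is regular. Suppose that $n_1=\dots=n_k=\ell$, where $1\le k\le T$, and define $q_0,\dots,q_k$ by*
$$q(z)=\sum_{t=0}^kq_tz^t=\frac{C_k(2(1+\ell)z-1)}{C_k(2\ell+1)} .$$
*Then, for every demand function in $\mathcal S$ and every sequence of followers,*
$$\left|\sum_{t=1}^kq_tX_t-\overline X_c\right|\le\frac{\overline X_c}{C_k(2\ell+1)} .$$
*No estimator based on $X_1,\dots,X_k$, $\boldsymbol n$, $c$, and $m$ has a smaller worst-case relative error on $\mathcal S$.*

For firms entering one at a time, the first three estimators are as follows.

| Leaders observed | Estimate of $\overline X_c$ | Worst-case relative error |
|---|---|---|
| 1 | $4x_1/3$ | $1/3$ |
| 2 | $(16x_1+32x_2)/17$ | $1/17$ |
| 3 | $(100x_1+64x_2+256x_3)/99$ | $1/99$ |

The proof also gives exact identities. If $D$ is a concave quadratic, replacing $q$ by $(2z-1)(3z-1)/2$ yields $\overline X_c=x_1/2+3x_2$. Followers may affect each of the two quantities, but they cannot affect this combination.

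## 4 Competitive Limits and the Order of Moves

Consider a regulator who can schedule entry but knows only the highest margin $\bar u$ and the competitive quantity. Define the worst-case loss
$$W(\boldsymbol n)=\sup\frac{L}{\bar u\,\overline X_c}.$$
The supremum is over all demand functions that have a regular equilibrium under $\boldsymbol n$, and over those equilibria.

**Theorem 2 (Worst-Case Loss in Regular Equilibria).**

*(i) For every sequence, $W(\boldsymbol n)=\max_{s\ge0}\kappa_{T+1}(s)$. In particular, for $n\ge2$,*
$$W(1,\dots,1)=\frac{e^{-n}n^n}{n!}\sim\frac1{\sqrt{2\pi n}},\qquad W(n)=n^{-n/(n-1)}\sim\frac1n .$$

*(ii) For every sequence with $n\ge2$ firms,*
$$W(\boldsymbol n)\ge\frac{2}{e(n+1)},\qquad\text{whereas}\qquad W(\lceil n/2\rceil,\lfloor n/2\rfloor)\le\frac{1}{e\lfloor n/2\rfloor}.$$
*Two groups of equal size, up to rounding, are therefore optimal within a factor $(n+1)/(n-1)$.*

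Part (i) reduces the choice of an order of moves to making the density of $G_{T+1}$ as flat as possible. Its mean is always $n+1$. With many small groups, the distribution concentrates near this mean. With a single group, it has a peak near zero. Part (ii) shows that two groups strike the best balance asymptotically.

A log-concave density with standard deviation $\sigma$ has its maximum between $1/(\sqrt{12}\,\sigma)$ and $1/\sigma$ (Bobkov and Chistyakov, 2015). The density $\kappa_{T+1}$ is log-concave, with $\sigma^2=1+\sum_{t\le T}n_t^2$. Hence $W(\boldsymbol n)\le(n+1)^{-1/2}$. This is a competitive limit for regular equilibria that is uniform over demand functions and arrival sequences.

Daughety (1990) finds that an equal split is best when demand is linear and only two periods are available. When more periods are available, the linear model favors using all of them, and so does the information theorem of Hinnosaar (2018) under its substitutability condition. In theorem 2 the number of periods is unrestricted, and two are nevertheless asymptotically optimal.

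## 5 The Role of Regularity

Without regularity, a small increase in a leader's quantity can make a follower's quantity jump. Two of the restrictions survive such jumps.

**Proposition 4 (Restrictions without Regularity).** *Suppose that there is one firm in every period. In every equilibrium, regular or not,*
$$\overline X_c\ge X_{t-1}+x_te^{x_{t+1}/x_t}\quad(t\le T),\qquad x_{t+1}^2\le2x_tx_{t+2}\quad(t\le T-1).$$
*However, there is a four-firm market with an equilibrium in which $2x_3^2>3x_2x_4$.*

With three firms, dropping regularity therefore adds at most the boundary $x_2^2=2x_1x_3$ to the set of possible quantities. With four firms it adds more, so the assumption cannot be removed from theorem 1. Taking $t=T-1$ also gives a welfare bound that does not need regularity: $L\ge mx_T^2/(2x_{T-1})$.

## 6 Discussion

Leaders' quantities remain informative when demand is not linear. In regular equilibria they obey moment restrictions that do not depend on the followers, and these are the only restrictions. A single leader reveals little, but a few leaders can reject the model and bound the competitive quantity from below. Under concavity and strategic substitutability of all orders, they nearly determine it.

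I have kept the other assumptions of the standard model: firms are identical, marginal cost is constant, and the observed leaders share their beliefs about later entry. A violation of the restrictions rejects these assumptions jointly with regularity. The exact set of outcomes of irregular equilibria with four or more firms remains open.

## A Proofs

Throughout, $H_t(Z)$ is the final equilibrium margin when the cumulative quantity after period $t$ is $Z$. Thus $H_T=P-c$.

### A.1 Proof of theorem 1

**Lemma 1.** *In any equilibrium, $H_t(Z)$ has the sign of $\overline X_c-Z$. If $X_{t-1}<\overline X_c$, then all period-$t$ firms produce positive quantities and $X_t<\overline X_c$.*

*Proof.* The sign claim holds for $t=T$. Suppose that it holds for $t$. If $X_{t-1}\ge\overline X_c$, any positive quantity makes a loss, so nobody produces.

Now let $X_{t-1}<\overline X_c$. If $X_t>\overline X_c$, some firm makes a loss. If $X_t=\overline X_c$, an active firm gains by halving its quantity. So $X_t<\overline X_c$, and an inactive firm would gain by producing a little. The sign claim follows for $t-1$. ∎

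The next lemma is a version of the inverted best-response argument of Hinnosaar (2018).

**Lemma 2.** *Let $f_0,\dots,f_T$ be continuous and strictly decreasing on $[0,\bar u)$, with $f_T=D$ and $f_t(0)=\overline X_c$. Suppose that each $f_t$ with $t<T$ has a zero in $(0,\bar u)$. Suppose also that, for $t\ge1$ and $0<u<\bar u$,*
$$f_t'(u)<0\qquad\text{and}\qquad f_{t-1}(u)=f_t(u)+n_tuf_t'(u). \tag{2}$$
*Then the equilibrium is unique and regular. Starting from $Y<\overline X_c$, the margin is $m(Y)=f_0^{-1}(Y)$ and the cumulative quantities are $f_t(m(Y))$.*

*Proof.* Suppose that $H_t=f_t^{-1}$ on $[0,\overline X_c]$, as is true for $t=T$. Fix $X_{t-1}<\overline X_c$. By lemma 1, in any equilibrium of period $t$ all quantities are positive and $X_t<\overline X_c$.

Let $Y_i$ be the cumulative quantity excluding firm $i$. Exceeding $\overline X_c$ is unprofitable, so the firm effectively chooses a margin $u$ to maximize $u[f_t(u)-Y_i]$. The derivative is
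$$\left(1-\frac1{n_t}\right)f_t(u)+\frac1{n_t}f_{t-1}(u)-Y_i,$$
which is strictly decreasing. The first-order condition is therefore necessary and sufficient, and it says that the firm produces $-uf_t'(u)$.

Summing over firms gives $f_{t-1}(u)=X_{t-1}$. This has exactly one solution in $(0,\bar u)$, and the resulting quantities are positive and continuous in $X_{t-1}$. Hence $H_{t-1}=f_{t-1}^{-1}$, which completes the induction. ∎

**Proof of part (i).** Let $X_t(Y)$ and $x_t(Y)$ describe the path starting from $Y\in[0,\overline X_c)$. By lemma 1, $Y<X_T(Y)<\overline X_c$. So $S$ is continuous, $S(0)=0$, and $S(Y)\to\infty$ as $Y\to\overline X_c$. Its range is an interval $J\supseteq[0,\infty)$.

*Step 1: incentive constraints.* Fix $Y$, $Y'$, and a period-$t$ firm that produces $\xi$ on the path from $Y$. By producing $\xi+X_t(Y')-X_t(Y)$ instead, it obtains the margin $m(Y')$. Hence
$$[\xi+X_t(Y')-X_t(Y)]\,m(Y')\le\xi\,m(Y).$$
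If the bracket is negative, the deviation is infeasible but the inequality still holds. Averaging over the firms of period $t$ gives
$$X_t(Y')-X_t(Y)\le x_t(Y)\left(e^{S(Y')-S(Y)}-1\right). \tag{3}$$
Apply (3) in both directions and use $0<x_t\le\overline X_c$. It follows that, for $t\ge1$, we can write $X_t(Y)=\phi_t(S(Y))$, where $\phi_t$ is bounded, increasing, and locally Lipschitz on $J$.

*Step 2: differential equations.* Call $s$ *good* if it is interior to $J$ and $\phi_1,\dots,\phi_T$ are all differentiable there. Almost every $s\in J$ is good. Suppose that $S(Y)=s$ is good. By (3), the function $s'\mapsto\phi_t(s')-x_t(Y)e^{s'-s}$ is maximized at $s'=s$. So $\phi_t'(s)=x_t(Y)$, and
$$X_{t-1}(Y)=\phi_t(s)-n_t\phi_t'(s). \tag{4}$$
For $t=1$ the left side is $Y$. Each good $s$ therefore has exactly one preimage $Y_s$.

This implies $S\ge0$, since otherwise a whole interval of negative values would be attained twice. By the intermediate value theorem, it also implies that $S<s$ to the left of $Y_s$ and $S>s$ to the right. Let $\phi_0(s)$ be the Lebesgue measure of $\{Y:S(Y)\le s\}$. Then $\phi_0(s)=Y_s$ for good $s$, and (4) becomes
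$$\phi_{t-1}=\phi_t-n_t\phi_t'\quad\text{almost everywhere},\qquad t=1,\dots,T.$$

*Step 3: integration.* Multiply by $e^{-s/n_t}$ and integrate to infinity. As $\phi_t$ is bounded and locally absolutely continuous, $\phi_t(s)=\mathbb E\,\phi_{t-1}(s+n_tE_t)$ for all $s\ge0$. Therefore
$$X_t=\phi_t(0)=\mathbb E\,\phi_0(G_t)=\int_0^{\overline X_c}\Pr(G_t\ge S(Y))\,dY. \tag{5}$$
Since $\phi_T(s)=D(me^{-s})$, we also have
$$X_T+\frac Lm=\frac1m\int_0^mD(u)\,du=\mathbb E\,\phi_T(E_{T+1})=\mathbb E\,\phi_0(G_{T+1}).$$
So (5) holds for $t=T+1$ as well, with $X_{T+1}=X_T+x_{T+1}$.

Finally, $\Pr(G_1\ge s)=n_1\kappa_1(s)$, and for $t\ge2$,
$$\Pr(G_t\ge s)-\Pr(G_{t-1}\ge s)=\mathbb E\left[e^{-(s-G_{t-1})/n_t};\,G_{t-1}<s\right]=n_t\kappa_t(s).$$
Taking differences in (5) proves (1).

*Step 4: interiority.* Write $\kappa=(\kappa_1,\dots,\kappa_k)$ and $z=(x_1,\dots,x_k)/\overline X_c$. If $z\notin K_k$, there is $v\ne0$ with $v\cdot\kappa(s)\le v\cdot z$ for all $s$. By (1), $z$ is the average of the continuous function $\kappa(S(Y))$. Equality must therefore hold on the whole range $[0,\infty)$ of $S$.

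As $\kappa(s)\to0$ at infinity, this gives $v\cdot\kappa\equiv0$. But $\kappa_t$ vanishes at zero to order exactly $t-1$, so the $\kappa_t$ are linearly independent. This is a contradiction. ∎

**Proof of part (ii).** Consider the smooth and strictly positive probability densities $\rho$ on $[0,\infty)$ that are proportional to $e^{-s}$ for large $s$. The vectors $\int\kappa\rho$ form a convex set whose closure contains every $\kappa(s)$. A convex subset of $\mathbb R^k$ contains the interior of its closure, so one such $\rho$ satisfies $\int\kappa\rho=z$.

For $0<u\le m$, define
$$f_0(u)=\overline X_c\int_0^{\log(m/u)}\rho(s)\,ds .$$
This function is affine near zero. It is therefore smooth on $[0,m]$, with $f_0'<0$, $f_0(0)=\overline X_c$, and $f_0(m)=0$. Extend it smoothly to $[0,\infty)$ so that $f_0'<0$ and $f_0((1+\eta/2)m)\le-B$, where $B>0$ is chosen below. Set
$$f_t(u)=\mathbb E\,f_0(ue^{-G_t})=\frac{u^{-1/n_t}}{n_t}\int_0^uf_{t-1}(v)\,v^{1/n_t-1}\,dv. \tag{6}$$
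The first expression shows that $f_t$ is smooth, with $f_t'<0$ and $f_t(0)=\overline X_c$. The second gives the recursion in (2). Moreover,
$$f_T((1+\eta)m)\le\overline X_c-B\Pr\left(G_T\le\log\frac{1+\eta}{1+\eta/2}\right),$$
which is negative for large $B$. So $f_T$ has a zero $\bar u<(1+\eta)m$. Since $f_{t-1}<f_t$ for $u>0$, each earlier $f_t$ has a smaller zero.

Let $P=c+f_T^{-1}$ on $[0,\overline X_c]$, and extend $P$ continuously with values below $c$. By lemma 2, the equilibrium is unique and regular, with $m(Y)=f_0^{-1}(Y)$. Thus the margin is $m$, and $S(Y)$ has density $\rho$ when $Y$ is uniform. Equation (1) gives the required quantities. ∎

### A.2 Proof of proposition 1

By theorem 1, the possible quantity vectors form the open convex cone generated by $K_k$. In the coordinates $\mu_j$, this is the interior $\mathcal M_k$ of the closed convex cone generated by the vectors $(1,s,\dots,s^{k-1})$ with $s\ge0$.

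(i) By duality, $\mu\in\mathcal M_k$ if and only if $\sum_jp_j\mu_j>0$ for every non-zero polynomial $\sum_{j<k}p_js^j$ that is non-negative on $[0,\infty)$. Such polynomials are exactly the sums of terms $A(s)^2$ and $sB(s)^2$ of degree below $k$ (Karlin and Studden, 1966, chapter V). Positivity on these terms is the matrix condition.

(ii) Take any regular equilibrium that generates $x=(x_1,\dots,x_k)$. Let $\nu$ be the image under $S$ of the measure $e^{-S(Y)}dY$. It has support $[0,\infty)$ and moments $\mu_j$, and $\overline X_c=\int e^s\,d\nu$. Put
$$\omega(s)=s^{k-2\lfloor k/2\rfloor}\prod_{s_i>0}(s-s_i)^2 .$$
Let $p$ be the polynomial of degree below $k$ that interpolates $e^s$ at the zeros of $\omega$, with multiplicities. By Hermite's remainder formula, $e^s-p(s)=e^{\zeta}\omega(s)/k!$ for some $\zeta$. This is positive at every $s\ge0$ other than the nodes. Hence
$$\overline X_c>\int p\,d\nu=\sum_i\lambda_ip(s_i)=\underline X_k .$$

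Conversely, $x=\sum_i\lambda_ie^{s_i}\kappa(s_i)$, so $x/\underline X_k$ lies in the closure of $K_k$. So does the origin. The segment between these two points meets the open convex set $K_k$, and therefore all its points other than the endpoints lie in $K_k$. By theorem 1(ii), every competitive quantity above $\underline X_k$ is possible. ∎

### A.3 Proof of proposition 2

(i) Use the notation of the previous proof with $k=T$. By (1), $T!\,L/m=\int s^Td\nu$. The polynomial $s^T-\omega(s)$ has degree below $T$, so the quadrature rule integrates it exactly. Therefore
$$\int s^Td\nu=\sum_i\lambda_is_i^T+\int\omega\,d\nu>\sum_i\lambda_is_i^T .$$

For the converse, consider the line of vectors $(\mu_0,\dots,\mu_{T-1},y)$. It meets $\mathcal M_{T+1}$ by theorem 1(i). The closure of this cone contains the point with $y=\sum_i\lambda_is_i^T$. It also contains the direction
$$(0,\dots,0,1)=\lim_{s\to\infty}s^{-T}(1,s,\dots,s^T).$$
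So every point with a larger $y$ lies in $\mathcal M_{T+1}$, and theorem 1(ii) applies.

(ii) Write $G_T=\bar nE+G'$, where $G'$ is independent of $E$. Then
$$e^{s/\bar n}\kappa_T(s)=\frac1{\bar n}\,\mathbb E\left[e^{G'/\bar n};\,G'\le s\right]$$
is non-decreasing in $s$. For $s>0$, it follows that
$$\frac{\kappa_{T+1}(s)}{\kappa_T(s)}=\int_0^s\frac{\kappa_T(s-v)}{\kappa_T(s)}e^{-v}\,dv<\int_0^\infty e^{v/\bar n-v}\,dv=\frac{\bar n}{\bar n-1}.$$
The bound now follows from (1).

For large $s$, $\kappa_T(s)$ is asymptotic to a positive multiple of $s^je^{-s/\bar n}$ for some $j$. By dominated convergence, the ratio above tends to $\bar n/(\bar n-1)$. Every point of the curve is a limit of points of $K_{T+1}$, so the constant is sharp. ∎

### A.4 Proof of proposition 3

Let $w(u)=\overline X_c-D(u)$. A change of variables gives $g_j(D(u))=(u\,d/du)^jw(u)$. So $s\mapsto w(\bar ue^{-s})$ is completely monotone on $(0,\infty)$. By Bernstein's theorem (Widder, 1941), it is the Laplace transform of a non-negative measure. That is,
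$$w(u)=\int u^\alpha\,d\beta(\alpha),\qquad 0<u<\bar u,$$
for a measure $\beta$ on $[0,\infty)$. Concavity gives $w(u)\le u\overline X_c/\bar u$. Letting $u\to0$ shows that $\beta$ is concentrated on $[1,\infty)$.

Define
$$f_t(u)=\overline X_c-\int u^\alpha\prod_{r=t+1}^T(1+n_r\alpha)\,d\beta(\alpha).$$
These integrals converge for $u<\bar u$, and the functions are strictly decreasing and satisfy (2). For $t<T$ we have $f_t\le\overline X_c-2w$, which is negative near $\bar u$. Lemma 2 gives uniqueness and regularity.

*Upper bound.* Let
$$d\tau(\alpha)=m^\alpha\prod_{r=1}^T(1+n_r\alpha)\,d\beta(\alpha),\qquad z=\frac1{1+\ell\alpha}\in\left(0,\frac1{1+\ell}\right].$$
Since $X_t=f_t(m)$,
$$\overline X_c-X_t=\int z^t\,d\tau,\qquad t=0,\dots,k. \tag{7}$$
In particular, $\tau$ has mass $\overline X_c$. As $q(1)=1$ and $X_0=0$,
$$\overline X_c-\sum_{t=1}^kq_tX_t=\int q(z)\,d\tau .$$
The bound follows because $|C_k|\le1$ on $[-1,1]$.

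*Lower bound.* Fix $\boldsymbol n$, $c$, and $m$. Every non-zero, finitely supported measure $\tau\ge0$ on $[1,\infty)$ arises from a demand function in $\mathcal S$: recover $\beta$ from the definition of $\tau$, and let $\overline X_c$ be the mass of $\tau$.

Take a small $\delta>0$, and let $Q$ be $C_k$ rescaled to the interval $[\delta,1/(1+\ell)]$. This interval contains points $z_0>\dots>z_k$ with $Q(z_j)=(-1)^j$. Let $\sigma_j$ be the value at $1$ of the $j$-th Lagrange basis polynomial for these points. Its sign is $(-1)^j$. Interpolation gives
$$\sum_j\sigma_jz_j^t=1\quad(0\le t\le k),\qquad \sum_j|\sigma_j|=Q(1).$$

Let $\tau_+$ place mass $|\sigma_j|$ at the exponent corresponding to $z_j$ for each even $j$. Let $\tau_-$ do the same for odd $j$. By (7), $X_t=\int(1-z^t)\,d\tau$, so the two markets have the same $X_1,\dots,X_k$. Their competitive quantities are $(Q(1)\pm1)/2$. Any estimate therefore has a relative error of at least $1/Q(1)$ in one of them. As $\delta\to0$, $Q(1)\to C_k(2\ell+1)$. ∎

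### A.5 Proof of theorem 2

(i) By (1), $L\le m\overline X_c\max\kappa_{T+1}$, and $m\le\bar u$. For the reverse inequality, apply theorem 1(ii) with $\eta\to0$ and with $z$ approaching the point of the curve at which $\kappa_{T+1}$ is largest.

With one firm per period, $\kappa_{T+1}(s)=e^{-s}s^n/n!$, which peaks at $s=n$. With a single period, $\kappa_2(s)=(e^{-s/n}-e^{-s})/(n-1)$, which peaks at $s=n\log n/(n-1)$. This gives the two formulas.

(ii) Let $b=\lfloor n/2\rfloor$. The density of $b(E_1+E_2)$ has maximum $1/(eb)$. For $b'\ge b$, the variable $b'E_1$ is distributed as $bE_1$ plus an independent non-negative variable. Indeed, the ratio of their Laplace transforms is
$$\frac{1+by}{1+b'y}=\frac b{b'}+\frac{1-b/b'}{1+b'y},$$
which is the Laplace transform of a probability distribution. Adding an independent variable cannot raise the maximum of a density. This proves the upper bound.

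The lower bound follows from the next lemma, applied to the weights $n_1,\dots,n_T,1$.

**Lemma 3.** *Let $a_1,\dots,a_N\ge0$ have sum $\Sigma>0$, and let $M(a)$ be the maximum of the density of $\sum_ia_iE_i$. Then $\Sigma M(a)\ge2/e$.*

*Proof.* Adding a zero weight if necessary, take $N\ge2$. The product $\Sigma M$ is invariant to scaling. It is lower semicontinuous, because $M(a)$ is the supremum of $\Pr(\sum_ia_iE_i\in I)/|I|$ over bounded open intervals $I$. So a minimizer exists.

Discard its zero weights and scale it so that the largest weight is $a_1=1$. One weight gives $\Sigma M=1$, and two equal weights give $2/e$. So at least two weights remain.

*Step 1: optimality conditions.* The density $h$ of the sum is log-concave and analytic on $(0,\infty)$, and $h(0)=0$. It therefore has a unique mode $s^*>0$, which depends continuously on the positive weights.

Let a subscript $i$ denote convolution with one more exponential density of mean $a_i$. Laplace transforms give
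$$h=h_i+a_ih_i',\qquad \frac{\partial h}{\partial a_i}=-h_i',\qquad s\,h(s)=\sum_ia_ih_i(s). \tag{8}$$
The first identity also holds with $h_j$ or $h_{jl}$ in place of $h$. In particular, $h_i-h_j=(a_j-a_i)h_{ij}'$. By the envelope theorem, $\partial_iM=-h_i'(s^*)$, and so
$$\partial_iM-\partial_jM=(a_i-a_j)\,h_{ij}''(s^*). \tag{9}$$

At the minimizer, all partial derivatives are equal. Thus $h_{ij}''(s^*)=0$ whenever $a_i\ne a_j$. If $a_i=a_j$ and $i\ne j$, then $h_{ij}''(s^*)\ge0$. Otherwise, by (9) and continuity, moving to $(a_i+\varepsilon,a_j-\varepsilon)$ would lower $M$.

*Step 2: at most one weight is below one.* Suppose that $a_j,a_l<1$ with $j\ne l$. Then $h_{1j}''(s^*)=0$. I claim that $h_{1j}''>0$ on $(0,s^*)$.

The function $h_{1j}$ is the density of a sum of $d\ge4$ exponentials, and near zero it behaves like a positive multiple of $s^{d-1}$. It solves a linear differential equation of order $d$ with constant coefficients and real characteristic roots. By Rolle's theorem, a non-zero solution of such an equation has at most $d-1$ real zeros, counted with multiplicity. The solution $h_{1j}''$ has a zero of multiplicity $d-3$ at the origin, so it has at most two positive zeros.

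One of them is $s^*$. To locate the other, note that $h'\ge0$ on $(0,s^*)$ and is not identically zero there, so convolution gives $h_{1j}'(s^*)>0$. The function $h_{1j}'$ later becomes negative and tends to zero. It therefore has a minimum beyond $s^*$, which is the second zero of $h_{1j}''$. Since $h_{1j}''$ is positive near the origin, the claim follows.

Let $\psi=h_{1jl}$. By the claim and convolution, $\psi''(s^*)>0$. At $s^*$ we have $0=h_{1j}''=\psi''+a_l\psi'''$, and hence
$$h_{jl}''=\psi''+\psi'''=\left(1-\frac1{a_l}\right)\psi''<0 .$$
This contradicts step 1.

*Step 3: all weights are equal.* Suppose that the weights are $p\ge1$ ones and one number $r\in(0,1)$. The function $M$ is homogeneous of degree $-1$ and its partial derivatives are equal, so $h_i'(s^*)=M/\Sigma$ for all $i$. By (8), $h_i(s^*)=M(1-a_i/\Sigma)$, and
$$s^*=\Sigma-\frac{\sum_ia_i^2}{\Sigma}=\frac{p(p-1+2r)}{p+r}.$$

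Let $\gamma(s)=e^{-s}s^{p-1}/(p-1)!$. Then $h+rh'=\gamma$, so $h(s^*)=\gamma(s^*)$. Also,
$$h(s)=\frac1r\int_0^s\gamma(v)\,e^{-(s-v)/r}\,dv .$$
After a change of variables, the equality $h(s^*)=\gamma(s^*)$ becomes $R(r)=0$, where
$$R(r)=\int_0^yv^{p-1}e^v\,dv-(1-r)y^{p-1}e^y,\qquad y=y(r)=\frac{(1-r)\,p\,(p-1+2r)}{r(p+r)} .$$
Direct calculation gives
$$\frac{y'}y=-\frac1{r(1-r)}+\frac{p+1}{(p-1+2r)(p+r)},\qquad ry-(1-r)(p-1)=\frac{r(1-r)(p+1)}{p+r}.$$
Therefore
$$R'(r)=y^{p-1}e^y\left[1+\frac{y'}y\big(ry-(1-r)(p-1)\big)\right]=y^{p-1}e^y\,\frac{(1-r)^2\,[2r-p(p-1)]}{(p+r)^2(p-1+2r)} .$$
On $(0,1)$, this is positive if $p=1$ and negative if $p\ge2$. Since $R(r)\to0$ as $r\to1$, $R$ has no zero in $(0,1)$. This is a contradiction.

*Step 4: two equal weights are best.* With $p\ge2$ equal weights, $\Sigma M$ equals
$$b_p=\frac{p\,e^{-(p-1)}(p-1)^{p-1}}{(p-1)!}.$$
Using $\log(1+1/v)>2/(2v+1)$ for $v>0$,
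$$\log\frac{b_{p+1}}{b_p}=\log\left(1+\frac1p\right)+(p-1)\log\left(1+\frac1{p-1}\right)-1>\frac2{2p+1}-\frac1{2p-1}>0 .$$
The minimum is therefore $b_2=2/e$. ∎

### A.6 Proof of proposition 4

*The inequalities.* Choose units so that $m=1$. For $t<T$ and $Y<\overline X_c$, the profit of firm $t+1$ is
$$V_{t+1}(Y)=\max_{0\le Z<\overline X_c}(Z-Y)H_{t+1}(Z).$$
Allowing $Z<Y$ is harmless, because such choices give negative values. The function $V_{t+1}$ is convex, has subgradient $-H_t(Y)$, and tends to zero at $\overline X_c$. So $H_t$ is non-increasing and $V_{t+1}(Y)=\int_Y^{\overline X_c}H_t$. Together with the definition of $x_{T+1}$, this gives
$$x_{t+1}=\int_{X_t}^{\overline X_c}H_t(Y)\,dY,\qquad t\le T. \tag{10}$$

Fix $t$ and measure all cumulative quantities, including $\overline X_c$, from $X_{t-1}$. Then $X_t=x_t$, and the optimality of firm $t$ says that $YH_t(Y)\le x_t$. Substituting this into (10) gives $x_{t+1}\le x_t\log(\overline X_c/x_t)$, which is the first inequality.

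Now let $t\le T-1$. For $u\in(0,1]$ and $r\in\{t,t+1\}$, define
$$F_r(u)=\sup\{Y\in[X_r,\overline X_c):H_r(Y)\ge u\}.$$
Changing the order of integration in (10) gives $\int_0^1F_r=X_{r+1}$. Thus $x_{t+2}=\int_0^1(F_{t+1}-F_t)$.

Suppose that $Y\ge X_t$ and $H_t(Y)\ge u$. Firm $t+1$ moves from $Y$ to $Z=Y+V_{t+1}(Y)/H_t(Y)$, where $H_{t+1}(Z)=H_t(Y)\ge u$. Hence
$$F_{t+1}(u)\ge Z\ge Y+\frac{YV_{t+1}(Y)}{x_t}.$$
By continuity, the outer inequality also holds at $Y=F_t(u)$.

Let $I(u)=\int_0^uF_t$. Changing the order of integration again,
$$V_{t+1}(F_t(u))=I(u)-uF_t(u)\ge I(u)-x_t .$$
Since $V_{t+1}\ge0$ as well,
$$x_tx_{t+2}\ge\int_0^1F_t(u)\,[I(u)-x_t]_+\,du=\frac{[I(1)-x_t]^2}{2}=\frac{x_{t+1}^2}{2}.$$

*The four-firm market.* Apply the construction in theorem 1(ii) to three firms entering one at a time, with $z$ close to $\kappa(1)=e^{-1}(1,1,1/2)$. Take $A\ge\overline X_c\sup\rho$ and replace $f_0$ by
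$$\tilde f_0(u)=\begin{cases}A+f_0(u),&u\le m,\\ A(2-u/m),&u\ge m.\end{cases}$$
Define $\tilde f_1,\tilde f_2,\tilde f_3$ from $\tilde f_0$ by (6). These functions satisfy (2) and tend to $-\infty$. Let demand be $\tilde f_3$. Lemma 2 then describes the play of the three firms after any installed capacity.

Now add a firm that moves before them. It maximizes $u\tilde f_0(u)$. This is at most $Am$ for $u\ge m$. The same holds for $u=me^{-s}<m$, because $\tilde f_0(u)\le A(1+s)\le Ae^s$. So producing $A$ and inducing the margin $m$ is optimal.

Since $\tilde f_t(m)=A+f_t(m)$, the other three quantities are unchanged. They are nearly proportional to $(1,1,1/2)$, so $2x_3^2>3x_2x_4$. ∎
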